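# The Fastest Linearization for Hyperparameter Estimation in Sparse Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several algorithms for estimating the hyperparameters of sparse Bayesian learning (SBL) are obtained by changing variables in a log determinant and then linearizing it. We ask whether there is a best change of variable, and show that there is. It is $\theta=\log\gamma-c/\gamma$, where $c$ is the noise variance divided by the squared spectral norm of the dictionary. A change of variable is locally stable on all problems with this ratio exactly when it is a convex function of $\theta$. Among these, $\theta$ has the smallest convergence rate at every nondegenerate local minimizer of every problem. The resulting algorithm is a shifted form of MacKay's update with the same cost per iteration. It converges to a KKT point from every initial point, prunes features in finitely many steps, and solves the denoising problem in one step. We also show that no stable coordinatewise update has more than twice its spectral gap, and that the factor two is sharp.

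## 1. Introduction

Hierarchical Bayesian models allow the strength of regularization in a regression or an inverse problem to be learned from the data. In sparse Bayesian learning (SBL) [11, 13], each weight receives a Gaussian prior with its own variance. The variances are chosen to maximize the marginal likelihood, and many of them vanish at a maximizer. Most of the computational effort goes into this nonconvex problem.

The standard methods are the expectation-maximization (EM) algorithm, the MacKay (MK) algorithm [11, 13], and the convex bounding (CB) algorithm [14]. Hashemi et al. [9] relate them through majorization. Yu, Shen and Song [15] place them in an alternating minimization and linearization (AML) framework, in which they differ by the variable used to linearize the log determinant. The variable $\gamma^{-1/2}$ gives a fourth algorithm, denoted SQ. For the denoising problem, [15] computes all four convergence rates and finds no overall winner: SQ is the fastest at low signal-to-noise ratios and the slowest at high ones.

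In this paper, we treat the change of variable as the unknown and ask whether some choice is best on all problems at once. We require only that it should not make a nondegenerate local minimizer unstable. The answer is yes, and the choice is unique up to affine transformations. If the MK update is written as $\gamma_i\mapsto r_i\gamma_i$, the optimal update is
$$
\gamma_i\mapsto\max\{0,\ r_i(\gamma_i+c)-c\},\qquad c=\frac{\text{noise variance}}{\|F\|^2},
$$
where $F$ is the dictionary. We call it the shifted MacKay (SMK) algorithm. It takes the longest steps that stability permits. Such steps usually cause slowly decaying oscillations, but an eigenvalue inequality for the SBL Hessian shows that here the oscillating modes never decay more slowly than the others. The same inequality ranks the classical algorithms for every dictionary: SMK is strictly faster than MK, which is strictly faster than both CB and EM.

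Two recent works are closest to ours. Balaji et al. [3] prove descent for the updates $\gamma_i\mapsto r_i^p\gamma_i$ with $0<p\le1$. They also ask for the best coordinatewise update, and approach that question by training a neural network. Ollila et al. [12] analyze damped parallel methods whose fixed points are exactly the KKT points, with the damping taken from problem constants or from backtracking. A proximal method for models with hyperpriors is analyzed in [10]. To our knowledge, no earlier work determines the stable linearizations or proves an update optimal at every minimizer. SMK also needs no damping or line search. Unlike [3, 12], we treat a single measurement vector.

Some of our tools are known. Fessler and Hero [6] accelerate EM in emission tomography by moving part of the background into the parameters, which gives a shifted update of the same form. The splitting of Gaussian noise that we use appears in [8]. Our descent proof refines the argument of [3], which is an instance of majorization-equalization [7]. The stability of multiplicative updates is studied through their Jacobians in [2].

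Section 2 fixes the model and the notion of convergence rate. Section 3 derives the AML algorithm for a general change of variable. Section 4 proves the convergence of SMK, and Section 5 proves its optimality. Section 6 gives examples with exact rates, and Section 7 concludes.

## 2. Sparse Bayesian Learning Models and Coordinatewise Algorithms

Let $y=Fx+\epsilon$, where $F\in\mathbb R^{m\times n}$ has nonzero columns $f_i$ and $\epsilon\sim\mathcal N(0,bI)$ with $b>0$. The prior is $x\sim\mathcal N(0,\Gamma)$ with $\Gamma=\operatorname{diag}(\gamma)$. The hyperparameters are estimated by minimizing
$$
L(\gamma)=y^{\mathsf T}S^{-1}y+\log\det S,\qquad S=bI+F\Gamma F^{\mathsf T},
$$
over $\gamma\in\mathbb R^n_+$. The sublevel sets of $L$ are compact, since $L(\gamma)\ge(m-1)\log b+\log(b+\gamma_i\|f_i\|^2)$ for each $i$. We write
$$
u=F^{\mathsf T}S^{-1}y,\qquad Z=F^{\mathsf T}S^{-1}F,\qquad z_i=Z_{ii}>0,\qquad r_i=u_i^2/z_i .
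$$
From $\partial_ju_i=-Z_{ij}u_j$ and $\partial_jz_i=-Z_{ij}^2$ we obtain the familiar formulas (cf. [5])
$$
\partial_iL=z_i(1-r_i),\qquad \partial_{ij}L=2u_iu_jZ_{ij}-Z_{ij}^2. \tag{2.1}
$$

Thus $\gamma^*$ is a KKT point when $r_i\le1$ for all $i$, with equality on the support $A=\{i:\gamma_i^*>0\}$. We call it a *nondegenerate minimizer* if, in addition, $A\neq\emptyset$, $r_j<1$ for $j\notin A$, and $[\partial_{ij}L]_{i,j\in A}$ is positive definite. Such a point is a strict local minimizer.

A *coordinatewise rule* is an iteration on $\mathbb R_+^n$ of the form $\gamma_i^+=\Phi(\gamma_i,z_i,r_i)$. We require that $\Phi(s,z,1)=s$, that $\Phi(0,z,r)=0$ for $r\le1$, and that $\Phi$ be $C^1$ near each $(s,z,1)$ with $s,z>0$. We also require the *gain*
$$
\sigma(s,z)=\partial_r\Phi(s,z,1)
$$
to be positive. The four algorithms compared in [15] are as follows.

| | EM | CB | MK | SQ |
|---|---|---|---|---|
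| $\Phi(s,z,r)$ | $s+s^2z(r-1)$ | $s\sqrt r$ | $sr$ | $sr^2$ |
| $\sigma(s,z)$ | $s^2z$ | $s/2$ | $s$ | $2s$ |

A fixed point $\gamma^*$ is *attracting* if it is Lyapunov stable and all nearby orbits in $\mathbb R^n_+$ converge to it. Its *rate* is then
$$
\zeta=\sup\ \limsup_{k\to\infty}\|\gamma^{(k)}-\gamma^*\|^{1/k},
$$
where the supremum is over all orbits converging to $\gamma^*$. We set $\zeta=1$ if $\gamma^*$ is not attracting. We call $1-\zeta$ the *spectral gap*. When it is small, the number of iterations per digit of accuracy is inversely proportional to it.

Let $E$ be a set of indices on which $r_i(\gamma^*)=1$. For a positive vector $\sigma$, define the scaled Hessian at $\gamma^*$ by
$$
H_E(\sigma)=\Big[\sqrt{\tfrac{\sigma_i\sigma_j}{z_iz_j}}\ \partial_{ij}L\Big]_{i,j\in E},\qquad H(\sigma)=H_A(\sigma).
$$
All matrix norms below are spectral norms.

**Lemma 2.1.** *Let $\gamma^*$ be a nondegenerate minimizer, and consider a coordinatewise rule with gains $\sigma_i=\sigma(\gamma_i^*,z_i(\gamma^*))$, $i\in A$. Near $\gamma^*$, the face $\{\gamma_j=0,\ j\notin A\}$ is invariant. In the coordinates $e_i=\sqrt{z_i(\gamma^*)/\sigma_i}\,(\gamma_i-\gamma_i^*)$ on this face,*
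$$
e^+=(I-H(\sigma))e+o(\|e\|). \tag{2.2}
$$
*If $\gamma^*$ is attracting, then $\|I-H(\sigma)\|\le\zeta\le1$. In all cases, $1-\zeta\le\lambda_{\min}(H(\sigma))$.*

*Proof.* The face is invariant because $r_j<1$ near $\gamma^*$ for $j\notin A$. At $r=1$ we have $\partial_s\Phi=1$ and $\partial_z\Phi=0$. By (2.1), $\partial_jr_i=-\partial_{ij}L/z_i$ at $\gamma^*$ for $i\in A$. The chain rule gives (2.2).

Suppose that $\gamma^*$ is attracting and that $\rho=\|I-H(\sigma)\|>0$. Write $e=e'+e''$, where $e'$ is the orthogonal projection of $e$ onto the eigenspaces of $I-H(\sigma)$ with eigenvalues $\pm\rho$. Let $\rho'<\rho$ bound the moduli of the other eigenvalues, and take $0<2\varepsilon<\rho-\rho'$. For small $e$ in the cone $\|e''\|\le\|e'\|$, (2.2) yields
$$
\|(e^+)'\|\ge(\rho-\varepsilon)\|e'\|,\qquad \|(e^+)''\|\le(\rho'+\varepsilon)\|e'\|.
$$
By stability, an orbit starting at a sufficiently small nonzero point of the cone stays small, and hence stays in the cone. Therefore $\zeta\ge\rho-\varepsilon$, and we let $\varepsilon\to0$.

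The last assertion follows from $\rho\ge1-\lambda_{\min}(H(\sigma))$ when $\gamma^*$ is attracting, and is trivial otherwise. ∎

## 3. The AML Framework with a General Change of Variable

An AML step [15] from $\gamma$ first computes the posterior mean $x=\Gamma u$. It then minimizes over $\gamma^+$ the sum of $\sum_ix_i^2/\gamma_i^+$ and a linearization of $\log\det S$. If we linearize in the variables $\theta(\gamma_i)$, then $\gamma_i^+$ minimizes
$$
s\mapsto \frac{x_i^2}{s}+\frac{z_i}{\theta'(\gamma_i)}\,\theta(s). \tag{3.1}
$$
Affine transformations of $\theta$ do not change the step, so we take $\theta$ increasing.

Set $w(s)=s^2\theta'(s)$. The derivative of (3.1) has the sign of $w(s)-r_iw(\gamma_i)$. We call $\theta\in C^2(0,\infty)$ *admissible* if $w>0$, $w'>0$, and $w(s)\to\infty$ as $s\to\infty$. Then (3.1) either has a unique minimizer in $(0,\infty)$ or is increasing, in which case we take $\gamma_i^+=0$. With $w(0)=w(0+)$, the AML algorithm of $\theta$ is therefore
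$$
\gamma_i^+=w^{-1}\big(\max\{r_iw(\gamma_i),\,w(0)\}\big). \tag{3.2}
$$
This formula is continuous on $\mathbb R^n_+$, and we also use it when $\gamma_i=0$. It is a coordinatewise rule with gain $w(s)/w'(s)$.

The choices $\theta(s)=s$, $\log s$ and $-s^{-1/2}$ give CB, MK and SQ. EM linearizes only a part of the log determinant, and we will compare it through its gain.

For $c>0$, consider
$$
\theta_c(s)=\log s-\frac cs .
$$
Here $w(s)=s+c$, and (3.2) becomes the SMK algorithm
$$
\gamma_i^+=\max\{0,\ r_i(\gamma_i+c)-c\}, \tag{3.3}
$$
whose gain is $s+c$. Its fixed points are exactly the KKT points. In particular, a zero hyperparameter with $r_i>1$ becomes positive again, whereas EM, CB, MK and SQ leave it at zero.

Let $\mathcal P_c$ be the class of problems $(F,b,y)$, of all sizes, with $c\|F\|^2\le b$. A given problem belongs to $\mathcal P_c$ for $c=b/\|F\|^2$, and for any smaller $c$. On this class,
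$$
S=B+F(\Gamma+cI)F^{\mathsf T},\qquad B=bI-cFF^{\mathsf T}\succeq0. \tag{3.4}
$$
It follows that $(\gamma_i+c)f_if_i^{\mathsf T}\preceq S$, that is,
$$
(\gamma_i+c)z_i\le1. \tag{3.5}
$$

A rule is *monotone on* $\mathcal P_c$ if it never increases $L$ for any problem in the class. It is *stable on* $\mathcal P_c$ if every nondegenerate minimizer of every such problem is attracting.

## 4. Convergence of the SMK Algorithm

We first show that the SMK step, and every shorter step, decreases the objective.

**Lemma 4.1.** *Consider a problem in $\mathcal P_c$. Let $\gamma\in\mathbb R^n_+$, and let each $\gamma_i'$ lie between $\gamma_i$ and the value (3.3). Then $L(\gamma')\le L(\gamma)$, with equality only if $\gamma'=\gamma$.*

*Proof.* Put $t_i=\gamma_i+c$ and $v=S^{-1}y$, and mark the quantities at $\gamma'$ with primes. Let $\Delta_i=t_i'-t_i$ and $W=S^{-1/2}(S'-S)S^{-1/2}$. By (3.4) and $Sv=S'v'=y$,
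$$
y^{\mathsf T}v=v^{\mathsf T}Bv+\sum_it_iu_i^2,\qquad
y^{\mathsf T}v'=v^{\mathsf T}Bv'+\sum_it_iu_iu_i'=v'^{\mathsf T}Bv'+\sum_it_i'u_i'^2 .
$$
Expanding the squares and using these identities, we get
$$
(v-v')^{\mathsf T}B(v-v')+\sum_i\frac{(t_iu_i-t_i'u_i')^2}{t_i'}=y^{\mathsf T}v-y^{\mathsf T}v'-\sum_i\frac{t_iu_i^2\Delta_i}{t_i'} .
$$
Since $u_i^2=r_iz_i$ and $\operatorname{tr}W=\sum_iz_i\Delta_i$, it follows that
$$
\begin{aligned}
L(\gamma)-L(\gamma')={}&\sum_i\frac{z_i\Delta_i(r_it_i-t_i')}{t_i'}+\sum_i\frac{(t_iu_i-t_i'u_i')^2}{t_i'}\\
&+(v-v')^{\mathsf T}B(v-v')+\big(\operatorname{tr}W-\log\det(I+W)\big).
\end{aligned}\tag{4.1}
$$
Each $t_i'$ lies between $t_i$ and $r_it_i$, so every term on the right is nonnegative.

Suppose that all terms vanish. The last gives $W=0$, hence $u'=u$. The second sum then gives $\Delta_iu_i=0$. If $u_i=0$, the $i$th term of the first sum equals $-z_i\Delta_i$. Thus $\Delta_i=0$ in either case. ∎

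We will use the following form of [1, Theorem 2.9]. Let $f$ be proper, lower semicontinuous and continuous on its closed domain, and let $f$ have the Kurdyka–Łojasiewicz (KL) property. Suppose that a bounded sequence satisfies, for some $a,a'>0$,
$$
f(x^{k+1})+a\|x^{k+1}-x^k\|^2\le f(x^k),\qquad \operatorname{dist}(0,\partial f(x^{k+1}))\le a'\|x^{k+1}-x^k\|. \tag{4.2}
$$
Then the sequence converges to a critical point of $f$.

We take $f=L$ on $\mathbb R^n_+$ and $f=+\infty$ elsewhere, so that the critical points are the KKT points. This function is definable in the real exponential field, and hence has the KL property [4].

**Theorem 4.2.** *For every problem in $\mathcal P_c$ and every $\gamma^{(0)}\in\mathbb R^n_+$, the SMK iterates have the following properties.*

(i) *There is $a>0$ such that $L(\gamma^{(k+1)})\le L(\gamma^{(k)})-a\|\gamma^{(k+1)}-\gamma^{(k)}\|^2$ for all $k$.*

(ii) *The whole sequence converges to a KKT point $\gamma^*$, and $\min_{1\le k\le K}\operatorname{dist}(0,\partial f(\gamma^{(k)}))=O(K^{-1/2})$.*

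(iii) *If $r_j(\gamma^*)<1$, then $\gamma_j^{(k)}=0$ for all large $k$.*

*Proof.* (i) By Lemma 4.1 the iterates stay in a compact set. On this set $c\le t_i\le R$ for some $R$, and the $z_i$ are bounded away from zero. Consider one step $\gamma\to\gamma'$ with decrease $\ell=L(\gamma)-L(\gamma')$. We write $M$ for constants that do not depend on the step.

The eigenvalues of $I+W$ lie in a fixed compact subset of $(0,\infty)$, so the last term of (4.1) gives $\|W\|^2\le M\ell$. Hence $\|S'-S\|^2\le M\ell$ and $\|u'-u\|^2\le M\ell$. Since
$$
\Delta_iu_i=(t_i'u_i'-t_iu_i)-t_i'(u_i'-u_i),
$$
the second sum in (4.1) now gives $\Delta_i^2r_iz_i\le M\ell$.

If $r_it_i\ge c/2$, then $r_i\ge c/(2R)$, and so $\Delta_i^2\le M\ell$. Otherwise $t_i'=c$, and the $i$th term of the first sum in (4.1) is at least $z_i|\Delta_i|/2\ge z_i\Delta_i^2/(2R)$. Again $\Delta_i^2\le M\ell$.

(ii) By (2.1), $\gamma'$ is the projection of $\gamma-D\nabla L(\gamma)$ onto $\mathbb R_+^n$, where $D=\operatorname{diag}(t_i/z_i)$. The normal cones of $\mathbb R^n_+$ are invariant under positive diagonal scaling. Therefore
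$$
\nabla L(\gamma')-\nabla L(\gamma)+D^{-1}(\gamma-\gamma')\in\partial f(\gamma').
$$
This vector has norm at most $M\|\gamma'-\gamma\|$. Thus (4.2) holds, and the sequence converges to a KKT point. Summing (i) over $k$ gives the $O(K^{-1/2})$ bound.

(iii) Here $\gamma_j^*=0$, so $r_j(\gamma^{(k)})(\gamma_j^{(k)}+c)\to r_j(\gamma^*)c<c$. ∎

## 5. The Fastest Change of Variable

### 5.1. Convergence rates for general dictionaries

By (2.2), larger gains improve the modes of $H(\sigma)$ with small eigenvalues. They also make the modes with eigenvalues above one oscillate more strongly. The next lemma shows that, up to the gain of SMK, the second effect never dominates.

**Lemma 5.1.** *Consider a problem in $\mathcal P_c$ and a point $\gamma^*\in\mathbb R_+^n$ with $r_i=1$ on a nonempty set $E$. If $0<\sigma_i\le\gamma_i^*+c$ for $i\in E$, then*
$$
\lambda_{\min}(H_E(\sigma))+\lambda_{\max}(H_E(\sigma))\le2 .
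$$
*Consequently, $\|I-H_E(\sigma)\|=1-\lambda_{\min}(H_E(\sigma))$.*

*Proof.* On $E$ we have $u_i=\varepsilon_i\sqrt{z_i}$ with $\varepsilon_i=\pm1$. For $i,j\in E$, set
$$
P_{ij}=\varepsilon_i\varepsilon_j\sqrt{\sigma_i\sigma_j}\,Z_{ij},\qquad C_{ij}=\varepsilon_i\varepsilon_j\frac{Z_{ij}}{\sqrt{z_iz_j}} .
$$
Both matrices are positive semidefinite, and $C$ has unit diagonal. With $\odot$ denoting the entrywise product, (2.1) reads
$$
H_E(\sigma)=2P-P\odot C. \tag{5.1}
$$

Let $F_E$ be the matrix of columns indexed by $E$. Then $P=V^{\mathsf T}V$ with $V=S^{-1/2}F_E\operatorname{diag}(\varepsilon_i\sqrt{\sigma_i})$. By (3.4), $VV^{\mathsf T}\preceq I$, and so $P\preceq I$.

Let $\pi=\lambda_{\min}(P)$. The Schur product theorem gives $(P-\pi I)\odot C\succeq0$, that is, $P\odot C\succeq\pi I$. Hence $H_E(\sigma)\preceq2P-\pi I$. Comparing the smallest eigenvalues of the two sides, and then the largest, we obtain
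$$
\lambda_{\min}(H_E(\sigma))\le\pi,\qquad \lambda_{\max}(H_E(\sigma))\le2-\pi .
$$
Adding these inequalities proves the lemma. ∎

**Theorem 5.2.** *Let $\gamma^*$ be a KKT point of a problem in $\mathcal P_c$, and let $t_i=\gamma_i^*+c$.*

(i) *Suppose that $E=\{i:r_i=1\}$ is nonempty and $H_E(t)\succ0$. Then $\gamma^*$ is attracting for SMK, and*
$$
\zeta_{\rm SMK}\le1-\lambda_{\min}(H_E(t))<1 .
$$
*The first inequality is an equality if $\gamma^*$ is a nondegenerate minimizer.*

(ii) *Suppose that $\gamma^*$ is a nondegenerate minimizer. Every coordinatewise rule with $\sigma_i\le\alpha t_i$ for $i\in A$ satisfies*
$$
1-\zeta\le\alpha\,(1-\zeta_{\rm SMK}).
$$

*Proof.* (i) The SMK map is continuous. Near $\gamma^*$ it sets the coordinates outside $E$ to zero and keeps them there. On the remaining face, the smooth map $\gamma_i\mapsto r_i(\gamma_i+c)-c$ has the expansion (2.2) with $H_E(t)$, by the same computation. Taking positive parts does not increase any $|e_i|$. Lemma 5.1 therefore gives
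$$
\|e^+\|\le\big(1-\lambda_{\min}(H_E(t))+o(1)\big)\|e\| .
$$
This proves attraction and the bound. In the nondegenerate case $E=A$, and Lemma 2.1 gives the reverse inequality.

(ii) Let $\mathbf 1$ be the all-ones vector. We have
$$
\lambda_{\min}(H(\sigma))=\min_{v\ne0}\frac{v^{\mathsf T}H(\mathbf 1)v}{\sum_{i\in A}v_i^2/\sigma_i}. \tag{5.2}
$$
Since $H(\mathbf 1)\succ0$, this is nondecreasing in each $\sigma_i$, and it is homogeneous of degree one in $\sigma$. By Lemma 2.1, $1-\zeta\le\lambda_{\min}(H(\sigma))\le\alpha\lambda_{\min}(H(t))$. Now apply (i). ∎

Part (i) allows $\gamma_i^*=0$ together with $r_i=1$. In denoising this is the threshold $y_i^2=b$, where the other four algorithms converge only sublinearly [15]. We next compare the algorithms at nondegenerate minimizers.

**Corollary 5.3.** *Let $\gamma^*$ be a nondegenerate minimizer of a problem in $\mathcal P_c$. Set*
$$
\kappa=\max_i\frac{\gamma_i^*}{\gamma_i^*+c}<1,\qquad \delta=\frac cb\,\lambda_{\min}(F_A^{\mathsf T}F_A)\le1 .
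$$

(i) *The spectral gaps of MK, CB and EM are at most $\kappa$, $\kappa/2$ and $\kappa^2$ times that of SMK, respectively.*

(ii) *We have $\zeta_{\rm SMK}<\zeta_{\rm MK}<\min\{\zeta_{\rm CB},\zeta_{\rm EM}\}$.*

(iii) *We have $\delta>0$ and $\zeta_{\rm SMK}\le2(1-\delta)$. Every coordinatewise rule, even one tuned to this problem, satisfies $1-\zeta\le(2/\delta)(1-\zeta_{\rm SMK})$.*

*Proof.* (i) Apply Theorem 5.2(ii) to the gains listed in Section 2, using (3.5) for EM.

(ii) The first inequality follows from (i). Let $\mu=\lambda_{\min}(H(\gamma^*))$ and $\bar r=\max_{j\notin A}r_j$, with $\bar r=0$ if there is no such $j$. The MK map is smooth near $\gamma^*$. Its Jacobian there is block triangular, with one diagonal block similar to $I-H(\gamma^*)$ and the other equal to $\operatorname{diag}(r_j)_{j\notin A}$. By Lemma 5.1, its spectral radius is $\max\{1-\mu,\bar r\}<1$. Hence $\zeta_{\rm MK}\le\max\{1-\mu,\bar r\}$.

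By Lemma 2.1, (5.2) and (3.5), we have $\zeta_{\rm CB}\ge1-\mu/2$ and $\zeta_{\rm EM}\ge1-\kappa\mu$. Both exceed $1-\mu\ge0$.

Suppose that $\bar r=r_j>0$ with $j\notin A$. If $\gamma^*$ is not attracting for CB or EM, the corresponding rate is one. Otherwise, take a nearby initial point with $\gamma_j>0$. The quotient $\gamma_j^{(k+1)}/\gamma_j^{(k)}$ tends to $\sqrt{\bar r}$ for CB and to $1$ for EM. Thus both rates also exceed $\bar r$.

(iii) Let $P$ be as in Lemma 5.1, with $E=A$ and $\sigma=t$. That proof gives $\lambda_{\min}(P)\ge\lambda_{\min}(H(t))>0$. Hence $F_A$ has independent columns and $\delta>0$. Moreover,
$$
(Z_{AA})^{-1}=\operatorname{diag}(\gamma^*_A)+b(F_A^{\mathsf T}F_A)^{-1}\preceq\delta^{-1}\operatorname{diag}(t_A),
$$
so $P\succeq\delta I$. Since $P\odot C\preceq I\odot C=I$, (5.1) gives $H(t)\succeq(2\delta-1)I$. This is the bound on $\zeta_{\rm SMK}$.

If a rule has $\zeta<1$, then Lemma 2.1 gives $\sigma_iz_i=H(\sigma)_{ii}\le2$. Since $t_iz_i=P_{ii}\ge\delta$, Theorem 5.2(ii) applies with $\alpha=2/\delta$. ∎

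### 5.2. A family of test problems

To exclude larger gains, we construct problems on which Lemma 5.1 is nearly an equality.

**Lemma 5.4.** *Let $b,c,\gamma_0>0$, $q\in(0,1]$ and $n>1/q$. Put $t=\gamma_0+c$ and $\eta=(nq-1)/(n-1)$. There is an $n\times n$ problem with $c\|F\|^2=b$ whose only KKT point is $\gamma_0\mathbf 1$. This point is a nondegenerate global minimizer, with $z_i=q/t$ for all $i$. The extreme eigenvalues of $H(t\mathbf 1)$ are*
$$
\lambda_-=\frac{\eta^2}{q},\qquad \lambda_+=2-\frac{\eta^2}{q}-\frac{1-\eta^2}{nq}.
$$
*In particular, $\lambda_-\to q$ and $\lambda_+\to2-q$ as $n\to\infty$.*

*Proof.* First let $P$ be any matrix with $0\prec P\preceq I$ and constant diagonal $q$. Set
$$
N=tP^{-1}-\gamma_0I\succeq cI,\qquad F=\sqrt b\,N^{-1/2},\qquad y=\sqrt{qt}\,FP^{-1}\mathbf 1. \tag{5.3}
$$
Then $c\|F\|^2\le b$, with equality if $\|P\|=1$, and $S=F(N+\Gamma)F^{\mathsf T}$. At $\gamma_0\mathbf 1$ we find $Z=P/t$ and $u=\sqrt{q/t}\,\mathbf 1$. Hence $r_i=1$ for all $i$, and $H(t\mathbf 1)=2P-(P\odot P)/q$.

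Now take $P=\eta I+(1-\eta)\mathbf 1\mathbf 1^{\mathsf T}/n$. It has diagonal $q$ and norm one, and $P\mathbf 1=\mathbf 1$. The matrix $P\odot P$ has the eigenvalue $\eta(2q-\eta)$ on $\mathbf 1^\perp$. On $\mathbf 1$ its eigenvalue is $(P^2)_{ii}=\eta^2+(1-\eta^2)/n\le q$. This gives the stated eigenvalues, with $0<\lambda_-\le1\le\lambda_+$.

It remains to prove uniqueness. We have $N=\nu I-\omega\mathbf 1\mathbf 1^{\mathsf T}$, where $\nu=t/\eta-\gamma_0\ge c$ and $\omega=(\nu-c)/n$. Put $d_i=\gamma_i+\nu$ and $h=\sum_i1/d_i$. The Sherman–Morrison formula and the matrix determinant lemma give, up to a constant,
$$
L=\sum_i\log d_i+\varphi(h),\qquad \varphi(h)=\frac{qt\,h}{1-\omega h}+\log(1-\omega h).
$$
Thus $\partial_iL=(d_i-\varphi'(h))/d_i^2$. At a KKT point $d_i=\max\{\nu,\varphi'(h)\}$, which does not depend on $i$. Along the diagonal,
$$
(s+c)^2\frac{d}{ds}L(s\mathbf 1)=-nqt+(s+c)+(n-1)\frac{(s+c)^2}{s+\nu}.
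$$
The right side is strictly increasing for $s\ge0$ and vanishes at $s=\gamma_0$. Hence $\gamma_0\mathbf 1$ is the only KKT point. Since $L$ attains its minimum, this point is the global minimizer. ∎

### 5.3. Optimality within the AML framework

We can now prove the main result.

**Theorem 5.5.** *Let $c>0$ and let $\theta$ be admissible. The following statements about the AML algorithm (3.2) are equivalent.*

(i) *It is monotone on $\mathcal P_c$.*

(ii) *It is stable on $\mathcal P_c$.*

(iii) *$\theta$ is a convex function of $\theta_c$.*

*When they hold, its rate satisfies*
$$
\zeta\ge\zeta_{\rm SMK}
$$
*at every nondegenerate minimizer of every problem in $\mathcal P_c$. The inequality is strict for some problem unless $\theta$ is an affine function of $\theta_c$.*

*Proof.* We have $d\theta/d\theta_c=w(s)/(s+c)$. Thus (iii) says that this quotient is nondecreasing. Equivalently, the gain satisfies
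$$
\sigma(s)=w(s)/w'(s)\le s+c\quad\text{for all }s>0. \tag{5.4}
$$

Assume (iii), and let $\gamma^+$ be given by (3.2). If $w(\gamma_i)=0$, then $\gamma_i^+=\gamma_i=0$. If $w(\gamma_i)>0$ and $r_i\ge1$, then $\gamma_i^+\ge\gamma_i$ and
$$
r_i=\frac{w(\gamma_i^+)}{w(\gamma_i)}\ge\frac{\gamma_i^++c}{\gamma_i+c}.
$$
If $w(\gamma_i)>0$ and $r_i<1$, then $0\le\gamma_i^+\le\gamma_i$ and
$$
r_i\le\frac{w(\gamma_i^+)}{w(\gamma_i)}\le\frac{\gamma_i^++c}{\gamma_i+c}.
$$
In each case $\gamma_i^+$ lies between $\gamma_i$ and the SMK value. By Lemma 4.1, $L$ decreases strictly except at fixed points. This proves (i).

Let $\gamma^*$ be a nondegenerate minimizer. A fixed point near $\gamma^*$ has $\gamma_j=0$ for $j\notin A$, since $r_j<1$ there. It also has $\partial_iL=0$ for $i\in A$. The Hessian on $A$ is nonsingular, so this fixed point is $\gamma^*$. Thus $L-L(\gamma^*)$ is a strict Lyapunov function for the continuous map (3.2) near $\gamma^*$. This proves (ii).

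Conversely, suppose that $p=\sigma(\gamma_0)/(\gamma_0+c)>1$ for some $\gamma_0>0$. Choose $q\in(0,1]$ with $p(2-q)>2$. For large $n$, the problem of Lemma 5.4 has
$$
\lambda:=\lambda_{\max}(H(\sigma))=p\lambda_+>2 .
$$
By Lemma 2.1, its minimizer is not attracting, so (ii) fails. In the coordinates $e$, the Hessian of $L$ is $H(\sigma)$. Starting from a small eigenvector for $\lambda$, one step multiplies $L-\min L$ by $(1-\lambda)^2+o(1)>1$. So (i) fails as well.

Finally, (5.4) and Theorem 5.2(ii) with $\alpha=1$ give $\zeta\ge\zeta_{\rm SMK}$. If $\theta$ is not affine in $\theta_c$, then (5.4) is strict at some $\gamma_0$. On a problem from Lemma 5.4 with this $\gamma_0$, we may take $\alpha<1$. ∎

Allowing the change of variable to depend on the number of columns helps little. For $n\ge2$, the choice $q=n^{-1/2}$ in Lemma 5.4 gives $\lambda_+=2/(1+n^{-1/2})$. Stability on the problems with $n$ columns therefore forces $\sigma(s)\le(1+n^{-1/2})(s+c)$. By Theorem 5.2(ii), the spectral gap can then exceed that of SMK by at most the factor $1+n^{-1/2}$.

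### 5.4. Beyond the AML framework

A general coordinatewise rule may also use $z_i$. This freedom is worth at most a factor of two.

**Theorem 5.6.** *Let $c>0$. The following statements hold for coordinatewise rules on $\mathcal P_c$.*

(i) *Every stable rule satisfies $1-\zeta\le2(1-\zeta_{\rm SMK})$ at every nondegenerate minimizer.*

(ii) *The constant $2$ cannot be lowered.*

(iii) *If a rule, stable or not, has $\zeta<\zeta_{\rm SMK}$ at some nondegenerate minimizer, then it has $\zeta>\zeta_{\rm SMK}$ at the unique KKT point of another problem.*

*Proof.* By (3.5), the pairs $(s,z)$ that occur at nondegenerate minimizers satisfy $q:=(s+c)z\in(0,1]$. Fix such a pair and set $p=\sigma(s,z)/(s+c)$. On the problems of Lemma 5.4 with $\gamma_0=s$, as $n\to\infty$,
$$
\|I-H(\sigma)\|\to\max\{1-pq,\ p(2-q)-1\},\qquad \zeta_{\rm SMK}\to1-q. \tag{5.5}
$$

(i) By Lemma 2.1 and (5.5), stability forces $p\le2/(2-q)\le2$. Apply Theorem 5.2(ii) with $\alpha=2$.

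(ii) Fix $\alpha\in(1,2)$ and consider the rule
$$
\Phi(s,z,r)=\max\{0,\ s+\alpha(s+c)^2z(r-1)\}.
$$
Near a nondegenerate minimizer, it sets the coordinates outside $A$ to zero in one step. Let $P$ be the matrix of Lemma 5.1 for the vector $t=\gamma^*+c\mathbf 1$, and let $Q=\operatorname{diag}(t_iz_i)$ be its diagonal. The gains are $\sigma_i=\alpha Q_{ii}t_i$, and $Q^{1/2}CQ^{1/2}=P$. Hence (5.1) gives
$$
0\prec\alpha^{-1}H(\sigma)=2Q^{1/2}PQ^{1/2}-P\odot P\preceq2Q-P\odot P=I-(I-P)\odot(I-P)\preceq I .
$$
By Lemma 2.1, the rule is therefore stable, with $\zeta=\|I-H(\sigma)\|$.

Now use (5.3) with $P=I-\xi\mathbf 1\mathbf 1^{\mathsf T}/n$. Choose $\xi\in(0,\frac12)$ so that $\alpha(1-2\xi)<2-\alpha$. As $n\to\infty$, we have $\|P\odot P-I\|\to0$, and the extreme eigenvalues of $H(t)$ tend to $1-2\xi$ and $1$. The spectral gap of SMK tends to $1-2\xi$, while that of $\Phi$ tends to $\alpha(1-2\xi)$. Since $\alpha<2$ is arbitrary, (ii) follows.

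(iii) By Theorem 5.2(ii), such a rule has $p>1$ for some pair $(s,z)$. For this pair, the first limit in (5.5) exceeds the second. Since $\zeta_{\rm SMK}<1$, Lemma 2.1 gives $\zeta>\zeta_{\rm SMK}$ for large $n$. ∎

With a constant damping factor $\tau$, the two basic methods of [12] have gains $\tau/(2z)$ and $\tau/z$. These are unbounded as $z\to0$. By the proof of (i), no single $\tau>0$ makes them stable on $\mathcal P_c$.

## 6. Examples

We illustrate the results with two examples whose rates are exact. We do not report numerical experiments.

The first is denoising. If $F^{\mathsf T}F=I$, we may take $c=b$. Then $r_i(\gamma_i+b)=(f_i^{\mathsf T}y)^2$, so SMK returns the global minimizer $\gamma_i^*=\max\{0,(f_i^{\mathsf T}y)^2-b\}$ after one step from any initial point.

The second is the problem of Lemma 5.4 with $n=4$ and $q=1/2$. It has correlated columns, with $\lambda_-=2/9$ and $\lambda_+=4/3$.

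The table lists $\|I-H(\sigma)\|$ for scalar denoising with $y^2>b$ and for the second example. In both, $\kappa=\gamma_i^*/(\gamma_i^*+c)$. All coordinates are positive, so each entry equals the rate whenever it is less than one.

| | Denoising | Correlated columns |
|---|---|---|
| EM | $1-\kappa^2$ | $1-\kappa^2/9$ |
| CB | $1-\kappa/2$ | $1-\kappa/9$ |
| MK | $1-\kappa$ | $1-2\kappa/9$ |
| SQ | $\lvert1-2\kappa\rvert$ | $\max\{1-4\kappa/9,\ 8\kappa/3-1\}$ |
| SMK | $0$ | $7/9$ |

With $\kappa=1-b/y^2$, the first four denoising entries are the rates found in [15]. They show that all three bounds in Corollary 5.3(i) are attained.

For weak signals, $\kappa\to0$ and the four earlier algorithms become arbitrarily slow, while the rate of SMK does not change. For strong signals, the gains of MK and SMK on the support are close, and the main advantage of SMK is finite pruning.

The second example also shows why Theorem 5.5 requires stability. SQ is faster than SMK when $1/2<\kappa<2/3$. When $\kappa>3/4$, however, the only KKT point is unstable for SQ.

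## 7. Conclusion

We have determined all admissible changes of variable for which the AML algorithm is monotone or stable on the problems with a given ratio $b/\|F\|^2$. One of them, $\log\gamma-c/\gamma$, is the fastest at every nondegenerate minimizer. Its algorithm differs from MacKay's only by a shift and a truncation, and it converges to a KKT point without a step size. Among all coordinatewise rules, none improves on its rate for one problem without losing on another, and no stable rule more than doubles its spectral gap.

These comparisons concern asymptotic rates at a common minimizer. They do not cover methods with line search or memory, and they do not say which KKT point an algorithm selects. The identity (5.1) also uses the fact that there is a single measurement vector. Whether a fastest linearization exists for several measurement vectors is a natural next question.
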